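# MATROID INTERSECTION BY MERGING BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two matroids on $n$ elements are given by independence tests, and the elements carry real weights. We give a short proof that a heaviest common independent set of every possible cardinality can be found with $O(n^3)$ tests and $O(n^3)$ further steps. The intersection duality theorem and Edmonds' polyhedral theorem follow from the same computation. The proof is an induction on the number of blocks in a partition of a single matroid: two blocks are merged, the smaller problem is solved, and its solution is repaired one exchange at a time. It uses no exchange graph, augmenting path, lemma on simultaneous exchanges, or tie-breaking rule.

# I. INTRODUCTION

## 1. The Theorem

Let $M_1=(E,\mathcal I_1)$ and $M_2=(E,\mathcal I_2)$ be matroids on $n\ge1$ elements, with rank functions $r^1,r^2$ and spans $sp^1,sp^2$. Let $w$ be a real weighting of $E$. A member of $\mathcal I_1\cap\mathcal I_2$ is called an *intersection*, and $\rho$ denotes the largest cardinality of an intersection.

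Lawler [14] showed that optimal intersections can be computed in polynomial time whenever independence can be tested in polynomial time. If a test costs $c(n)$ steps, his bounds are $O(n^3c(n))$ for cardinality and $O(n^4c(n))$ for weights. His algorithms also prove two theorems of Edmonds [6]. One is a min-max formula for $\rho$. The other concerns the linear program

$$
\text{maximize } wx\quad\text{subject to}\quad x\ge0,\quad x(F)\le r^i(F)\ \text{ for } i=1,2 \text{ and all } F=sp^i(F). \tag{1.1}
$$

We prove all of these results together. Adding, subtracting or comparing two weights counts as one step.

**Main Theorem**

*With $O(n^3)$ independence tests and $O(n^3)$ further steps, one can compute:*

1. *intersections $I_0,\dots,I_\rho$, where $I_k$ is heaviest among the intersections with $k$ elements;*
2. *a set $Z\subseteq E$ with $r^1(E-Z)+r^2(Z)=\rho$;*
3. *a feasible solution of the dual of (1.1) whose value is $\max_k w(I_k)$, which has at most $2n$ nonzero variables, and which is integral if $w$ is.*

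*Moreover, $w(I_k)$ is concave in $k$, and the extreme points of the polyhedron in (1.1) are exactly the incidence vectors of intersections.*

Part II contains the heart of the proof, which concerns one matroid only. Part III translates it to two matroids and counts the steps.

## 2. Definitions

We write $X+e$ and $X-e$ for the addition and removal of an element, $X-Y$ for set difference, and $w(X)$ for $\sum_{e\in X}w(e)$. A *base* is a maximal independent set. An *exchange* replaces a base $B$ by a base $B-a+b$, where $a\in B$ and $b\notin B$. A base is *optimal* for a weighting if no base is heavier.

We assume only elementary matroid theory [15, Chapter 39]. Besides the basic properties of rank and span, we use two facts.

(2.1) If $Y$ is independent and $Y+x$ is not, then $Y+x$ contains a unique circuit. Removing any element of that circuit from $Y+x$ restores independence.

(2.2) Direct sums, truncations and duals of matroids are matroids. A truncation keeps the independent sets of at most a given size. The bases of the dual are the complements of the bases.

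## 3. Earlier Proofs

The standard proofs of the weighted algorithm are those of Frank [8] and of Brezovec, Cornuéjols and Glover [2], and the one in Schrijver [15, Chapter 41]. They have three ingredients in common:

- a digraph of possible exchanges;
- a lemma, usually phrased in terms of unique perfect matchings, that allows a whole set of exchanges to be made at once;
- a rule for choosing a path without shortcuts, with a proof that the lemma applies to this path and that optimality survives.

The recent scaling algorithm of Ene and Nguyen [7] also rests on this machinery. In the present proof, the three ingredients are replaced by one induction, Theorem 5.1. Every exchange is made singly, is justified by Lemma 4.1, and leads from an optimal base to an optimal base.

Other short arguments prove less than the Main Theorem. The deletion-contraction proof of the min-max formula [15, Section 41.1] is very brief, but it gives neither a polynomial algorithm nor weights. Frank's quick proof of weight splitting [9] takes the cardinality theorem as given. The auction methods of [1, 11, 13, 16] are either approximate or have weighted bounds that depend on the size of the weights.

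We claim simplicity, not speed: bounds of order $n^3$ have long been known [2]. The sources of the individual ideas are given in the Acknowledgement.

# II. BASES WITH QUOTAS

## 4. Exchange Lemma

Throughout Part II, $N$ is a matroid and $\omega$ is a real weighting of its elements.

**Lemma 4.1**

*Let $Y$ be a base that no exchange makes heavier. For every base $X$ and every $x\in X-Y$, there is $y\in Y-X$ such that $X-x+y$ is a base and $\omega(y)\ge\omega(x)$. Consequently $Y$ is optimal.*

Proof:

Let $Q$ be the circuit in $Y+x$. The element $x$ is spanned by $Q-x$ but not by $X-x$, so some $y\in Q-x$ is not spanned by $X-x$. Then $y\in Y-X$, and $X-x+y$ is a base. By (2.1), $Y-y+x$ is also a base, so $\omega(y)\ge\omega(x)$. Repeating such exchanges turns $X$ into $Y$ with no loss of weight. ∎

## 5. Transfer Theorem

Let the elements of $N$ be partitioned into *blocks*. A *shift* of $\omega$ is a weighting $\omega'$ such that $\omega'-\omega$ is constant on each block.

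Given a base $B$ and distinct blocks $S$ and $T$, we wish to move one unit from $S$ to $T$. Accordingly, we assign the *quotas*

$$
q(S)=|B\cap S|-1,\qquad q(T)=|B\cap T|+1,\qquad q(K)=|B\cap K|\ \text{ for every other block } K.
$$

The quotas add up to the size of a base. A base $X$ is *short* in $K$ if $|X\cap K|<q(K)$, and *in excess* in $K$ if $|X\cap K|>q(K)$.

**Theorem 5.1**

*If $B$ is optimal for $\omega$, the procedure below finds one of the following:*

*(a) a base $X$ that meets every quota exactly, and a shift $\omega'$ of $\omega$ for which both $B$ and $X$ are optimal;*

*(b) a union $U$ of blocks, containing $S$ but not $T$, such that no base has fewer elements in $U$ than $B$ has.*

Proof:

We use induction on the number of blocks.

**Step 1 (Lowering).** Consider the exchanges $B-a+b$ with $a\in S$ and $b\notin S$. If there are none, return $U=S$. This satisfies (b), by Lemma 4.1 applied to the weights $-1$ on $S$ and $0$ elsewhere.

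Otherwise choose such an exchange $D=B-a+b$ for which $\delta=\omega(a)-\omega(b)$ is least, and lower every weight in $S$ by $\delta$. Since $\delta\ge0$, only the exchanges just considered become more profitable, and none of them now gains weight. By Lemma 4.1, $B$ is still optimal. So is $D$, because $a$ and $b$ now have equal weights.

Let $C$ be the block containing $b$. If $C=T$, return $X=D$ and the new weights. With only two blocks, the procedure has ended by this point.

**Step 2 (Merging).** Merge $S$ and $C$ into one block. Apply the procedure to $B$ and the new weights, with $S\cup C$ in the role of $S$. If it returns a set $U$, return the same set.

Otherwise it returns $X$ and $\omega'$, and $\omega'$ is also a shift of $\omega$ for the original partition. The recursive call changed all weights in $S\cup C$ by the same amount, so $\omega'(a)=\omega'(b)$. Hence $B$, $D$ and $X$ are all optimal for $\omega'$.

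**Step 3 (Repair).** Separate $S$ and $C$ again. The base $X$ meets all other quotas and has $q(S)+q(C)$ elements in $S\cup C$. If it is short in neither $S$ nor $C$, return it with $\omega'$. Otherwise it is short in exactly one of them, which we call $L$. Put

$$
Y=B\ \text{ if } L=S,\qquad Y=D\ \text{ if } L=C.
$$

In either case $Y$ is optimal and is in excess only in $L$.

We now change $X$, keeping it optimal and short in no block except possibly $L$. Suppose $X$ is in excess in a block $K$. Then it must be short somewhere, hence in $L$, and so $K\ne L$. Therefore

$$
|X\cap K|>q(K)\ge|Y\cap K|.
$$

Choose $x\in(X-Y)\cap K$, and replace $X$ by the base $X-x+y$ of Lemma 4.1. The new base is optimal, and no block has become short. Since $|X-Y|$ has decreased, repetition ends with a base that is nowhere in excess. That base meets every quota, and we return it with $\omega'$. ∎

# III. OPTIMAL INTERSECTIONS

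## 6. Two Matroids as One

Take disjoint sets $E',E'',S,T$ of $n$ elements each, where $E'$ and $E''$ are copies of $E$. For $A\subseteq E$, let $A'$ and $A''$ be its copies. Add the elements of $S$ freely to a copy of $M_1$ on $E'$, and truncate to rank $n$. Do the same with $T$ and a copy of $M_2$ on $E''$. Let $N$ be the direct sum of the first matroid and the dual of the second.

The bases of $N$ are the sets

$$
A'\cup S_0\cup(E-J)''\cup T_0,
$$

where $A\in\mathcal I_1$, $J\in\mathcal I_2$, the set $S_0\subseteq S$ has $n-|A|$ elements, and the set $T_0\subseteq T$ has $|J|$ elements. We say that such a base has *type* $(A,J)$. One test in each of $M_1$ and $M_2$ suffices to recognize a base.

The blocks are $S$, $T$ and the $n$ pairs $\{e',e''\}$. A base has exactly one element in every pair if and only if $A=J$. Thus moving a unit from $S$ to $T$ turns a base of type $(I,I)$ into a base of type $(H,H)$, where $H$ is an intersection with $|I|+1$ elements.

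Let $\omega_0$ give weight $w(e)$ to $e'$, weight $\max_e w(e)$ to each element of $S$, and weight $0$ to all other elements. Any shift $\omega$ of $\omega_0$ has a constant value $\sigma$ on $S$ and a constant value $\tau$ on $T$. Put

$$
u(e)=\omega(e')-\sigma,\qquad v(e)=\tau-\omega(e''),\qquad \lambda=\sigma-\tau.
$$

Then $u(e)+v(e)=w(e)-\lambda$, and a base of type $(A,J)$ weighs $n\sigma+\omega(E'')+u(A)+v(J)$. The sets $A$ and $J$ can be chosen independently of each other. So if a base of type $(I,I)$ is optimal for $\omega$, then

$$
I \text{ maximizes } u \text{ over } \mathcal I_1 \text{ and maximizes } v \text{ over } \mathcal I_2. \tag{6.1}
$$

Adding these two statements gives

$$
w(H)-\lambda|H|\le w(I)-\lambda|I|\quad\text{for every intersection } H. \tag{6.2}
$$

## 7. Algorithm for the Intersection Problem

**Step 0 (Start).** Set $k=0$, $I_0=\emptyset$, $\omega=\omega_0$ and $B=S\cup E''$.

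**Step 1 (Transfer).** Apply Theorem 5.1. In case (b), go to Step 2. In case (a), let $(I_{k+1},I_{k+1})$ be the type of $X$. Replace $B,\omega,k$ by $X,\omega',k+1$, and repeat Step 1.

**Step 2 (Covering).** Write $U=S\cup Z'\cup Z''$ with $Z\subseteq E$, and stop.

The starting base is optimal: every base has $n$ elements in $E'\cup S$, the elements of $S$ are the heaviest of these, and all other weights are zero. Theorem 5.1 therefore applies throughout. By (6.2), each $I_k$ is heaviest among the intersections of its cardinality.

The weighting returned with $I_{k+1}$ makes (6.1) and (6.2) hold for both $I_k$ and $I_{k+1}$. For that weighting,

$$
\lambda=w(I_{k+1})-w(I_k). \tag{7.1}
$$

Taking $I=I_{k+1}$ and $H=I_{k+2}$ in (6.2) gives $w(I_{k+2})-w(I_{k+1})\le\lambda$, which proves concavity.

## 8. Duality Theorems

**Theorem 8.1**

*When the algorithm stops, $k=\rho=r^1(E-Z)+r^2(Z)$.*

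Proof:

The number of elements in $U$ of a base of type $(A,J)$ is

$$
n+|Z|-|A-Z|-|J\cap Z|.
$$

By (b), this number is least when $A=J=I_k$. Hence $k=r^1(E-Z)+r^2(Z)$. For any intersection $H$ and any sets with $E_1\cup E_2=E$, we have

$$
|H|\le|H\cap E_1|+|H\cap E_2|\le r^1(E_1)+r^2(E_2).
$$

So $I_k$ has maximum cardinality, and $(E-Z,Z)$ is a covering of minimum rank. ∎

This establishes (1) and (2). We turn to the dual of (1.1). It asks for nonnegative values on the self-spanning sets of the two matroids, such that the values on the sets containing $e$ total at least $w(e)$. The cost, which is to be minimized, is the sum of the values multiplied by the corresponding ranks.

**Theorem 8.2**

*There are an intersection $I$ and a feasible dual solution of cost $w(I)$. The dual solution has at most $2n$ nonzero variables and is integral if $w$ is.*

Proof:

Add a new element $e_0$ of weight zero freely to both matroids, and run the algorithm. The maximum weight is now attained at two consecutive cardinalities $k$ and $k+1$, so $\lambda=0$ in (7.1). Put $I=I_k-e_0$ and restrict $u,v$ to $E$. Then $u+v=w$, and (6.1) holds in the original matroids. If $w$ is integral, so are $u$ and $v$, because weights are only added and subtracted.

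Let $\theta_1>\dots>\theta_h$ be the positive values of $u$. Put $\theta_{h+1}=0$ and $E_j=\{e:u(e)\ge\theta_j\}$. By (6.1), $u\ge0$ on $I$.

We claim that $|I\cap E_j|=r^1(E_j)$. Otherwise some $e\in E_j-I$ can be added to $I\cap E_j$ in $M_1$. By (2.1), either $I+e$, or $I+e-f$ for some $f\in I-E_j$, belongs to $\mathcal I_1$. This set has greater $u$-weight than $I$, contrary to (6.1).

Give the value $\theta_j-\theta_{j+1}$ to $sp^1(E_j)$, adding values when spans coincide. The sets containing $e$ receive at least $u(e)$ in total, and the cost is

$$
\sum_{j=1}^h(\theta_j-\theta_{j+1})\,|I\cap E_j|=u(I).
$$

Do the same with $v$ in $M_2$. The combined solution is feasible and costs $u(I)+v(I)=w(I)$. ∎

Every intersection gives a feasible point of (1.1). By weak duality, $I$ is therefore optimal in (1.1), and (3) follows. Each extreme point is the unique optimum for some $w$, so it is the incidence vector of an intersection. Conversely, the constraints for $sp^1(\{e\})$ confine the polyhedron to the unit cube, so every such incidence vector is extreme.

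## 9. Computational Complexity

Consider one application of Theorem 5.1. There are $4n$ elements and $n+2$ blocks, so there are at most $n+1$ lowerings and $n$ repairs.

*Lowering and merging.* The base $B$ is the same at every level of the recursion. We list its exchanges once, with $O(n^2)$ tests. For each $b\notin B\cup S$, keep a lightest $a\in B\cap S$ for which $B-a+b$ is a base, if there is one. A lowering does not affect this choice. A merger updates it by examining the exchanges with $a\in C$, so each exchange is examined at most once. The remaining work is $O(n)$ per level.

*Repair.* At the deepest level, $|X-B|=1$. A repair with $j$ exchanges decreases $|X-Y|$ by $j$. Since $Y$ is $B$ or $D$, the numbers $|X-Y|$ and $|X-B|$ always differ by at most one. The repair therefore increases $|X-B|$ by at most $2-j$. As $|X-B|$ cannot be negative, all the repairs together make at most $2n+1$ exchanges. Each is found with $O(n)$ tests and steps, by trying the elements of $Y-X$.

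One application thus takes $O(n^2)$ tests and $O(n^2)$ further steps, and the algorithm makes at most $n+1$ applications. Theorem 8.2 needs one more run, on $n+1$ elements, and at most $2n$ spans. Each span takes $O(n)$ tests, since $sp^1(E_j)=sp^1(I\cap E_j)$ and likewise in $M_2$. The total is $O(n^3)$ tests and $O(n^3)$ further steps, or $O(n^3c(n))$ steps in all. This completes the proof of the Main Theorem.

For rational weights the numbers also remain of polynomial length. They keep a common denominator, and each of the $O(n^2)$ lowerings at most triples the largest absolute value of a weight.

## ACKNOWLEDGEMENT

The theorems are due to Edmonds [6] and Lawler [14]. The certificate (6.1) is Frank's weight splitting [8], and its conversion into a dual solution is the usual one for the greedy algorithm. Lemma 4.1 is Brualdi's symmetric exchange [4] with weights attached.

Replacing two matroids by one matroid and a partition is a classical device, as is padding with artificial elements. Optimal bases with quotas were studied by Gabow and Tarjan [12] for two blocks, and by Brezovec, Cornuéjols and Glover [3] and Frederickson and Srinivas [10] for many. These papers and [8] are the closest earlier work.

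The lowering step is the dual change of the Hungarian method, as in [8, 14], and blocks are absorbed in the order in which a shortest-path search would reach them. Shrinking, recursing and expanding is the pattern of Edmonds' branching algorithm [5]. The repair loop adapts the familiar argument that the block counts of bases inherit an exchange property.

What is offered as new is the combination in Theorem 5.1: after a merger, one of the two optimal bases $B$ and $D$ always guides the repair, so that no path need be chosen or shown to be valid. We know of no earlier proof along these lines.

## REFERENCES

[1] J. Blikstad and T.-W. Tu, "Efficient matroid intersection via a batch-update auction algorithm," arXiv:2410.14901 (2024).

[2] C. Brezovec, G. Cornuéjols and F. Glover, "Two algorithms for weighted matroid intersection," *Mathematical Programming*, 36 (1986), pp. 39-53.

[3] C. Brezovec, G. Cornuéjols and F. Glover, "A matroid algorithm and its application to the efficient solution of two optimization problems on graphs," *Mathematical Programming*, 42 (1988), pp. 471-487.

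[4] R. A. Brualdi, "Comments on bases in dependence structures," *Bulletin of the Australian Mathematical Society*, 1 (1969), pp. 161-167.

[5] J. Edmonds, "Optimum branchings," *Journal of Research of the National Bureau of Standards*, 71B (1967), pp. 233-240.

[6] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," *Combinatorial Structures and Their Applications*, Gordon and Breach (1970), pp. 69-87.

[7] A. Ene and H. L. Nguyen, "A faster scaling algorithm for maximum weight matroid intersection," arXiv:2611.15822 (2026).

[8] A. Frank, "A weighted matroid intersection algorithm," *Journal of Algorithms*, 2 (1981), pp. 328-336.

[9] A. Frank, "A quick proof for the matroid intersection weight-splitting theorem," EGRES Quick-Proof 2008-03 (2008).

[10] G. N. Frederickson and M. A. Srinivas, "Algorithms and data structures for an expanded family of matroid intersection problems," Technical Report 227, University of Rochester (1987).

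[11] S. Fujishige and X. Zhang, "An efficient cost scaling algorithm for the independent assignment problem," *Journal of the Operations Research Society of Japan*, 38 (1995), pp. 124-136.

[12] H. N. Gabow and R. E. Tarjan, "Efficient algorithms for a family of matroid intersection problems," *Journal of Algorithms*, 5 (1984), pp. 80-131.

[13] C.-C. Huang and Y. Kobayashi, "Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming," arXiv:2609.38685 (2026).

[14] E. L. Lawler, "Matroid intersection algorithms," Memorandum ERL-M333, University of California, Berkeley (1971); *Mathematical Programming*, 9 (1975), pp. 31-56.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003).

[16] M. Shigeno and S. Iwata, "A dual approximation approach to weighted matroid intersection," *Operations Research Letters*, 18 (1995), pp. 153-156.
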